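# The Capacity of the Perceptron with a Prescribed Weight Distribution: An Exact Criterion for the Replica Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hardware or biology often dictates the distribution of a classifier's weights. Zhong, Sorscher, Lee and Sompolinsky (2022) used the replica method to predict how many random patterns a perceptron can store under such a constraint. The constraint is non-convex, and the range of validity of their formula was left open. We determine this range for every margin $\kappa$ and every weight distribution with a finite second moment. Write the normalized weight distribution as the law of $T(G)$, with $T$ nondecreasing and $G$ standard normal. The formula is correct if and only if
$$\mathbb E\,T'(G)^2\le 1+\kappa^2+\kappa\varphi(\kappa)/\Phi(\kappa),$$
where the left side is infinite unless $T$ is locally absolutely continuous. When the inequality holds, the capacity is reached in polynomial time. When it fails, the true capacity is strictly smaller. The result follows from a general theorem: without convexity or smoothness, Gordon's min-max bound is attained exactly when the replicon condition holds. We work out two models. For lognormal weights at zero margin, the formula holds precisely up to log-variance one. For centered non-Gaussian weights at zero margin, it always fails.

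## 1 Introduction

The storage capacity of the perceptron is the number of randomly labeled patterns per weight that a linear classifier can fit with a given margin. Gardner (1988) computed it for unconstrained weights. Her formula was proved for nonnegative margins by Shcherbina and Tirozzi (2003) and by Stojnic (2013a). Real weights, however, are rarely unconstrained. Devices restrict their values, and cortical synapses have fixed signs and roughly lognormal strengths.

Zhong et al. (2022) therefore asked for the capacity when the whole histogram of the weights is prescribed. They predicted that Gardner's capacity is multiplied by $(1-\frac12\Delta^2)^2$, where $\Delta$ is the Wasserstein distance from the prescribed law to the standard normal. Their calculation assumes replica symmetry, which, as they point out, need not hold for a non-convex constraint. Their simulations support the formula, and for bimodal laws they report a failure only very near the binary limit. For which distributions and margins is the formula true?

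Our starting point is an idea of Akhtiamov and Hassibi (2023). They used the convex Gaussian min-max theorem (Thrampoulidis et al., 2015) to obtain the entire weight histogram of mirror descent, as the image of a Gaussian under a monotone scalar map. Miolane and Montanari (2021) did this for the Lasso. We reverse the procedure: the histogram, and hence the map, is given, and we ask whether any weight vector realizes it.

Without convexity, only the one-sided inequality of Gordon (1985, 1988) remains. The closest earlier work is by Vilucchio et al. (2025). They prove that Gordon's bound is tight for separable non-convex objectives if the proximal maps are Lipschitz and the replicon condition of de Almeida and Thouless (1978) holds strictly. Necessity of the condition is a prediction of statistical physics and is not proved there. Its analogue for the Sherrington–Kirkpatrick model is due to Toninelli (2002). Stojnic (2013b,c) improved Gordon's bound for particular perceptrons by an exponential "lifting". Recent work gives variational formulas for the Ising and spherical perceptrons (OpenAI, 2026; see also Chen and Mourrat, 2026), treats negative margins on the sphere (Aronow and Lopatto, 2026), and studies algorithmic thresholds (Montanari and Zhou, 2026). We do not use these recent results.

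We prove that the replicon condition is necessary and sufficient. The theorem includes the critical case and needs no regularity. This matters for the question above, since the map that produces lognormal weights is not Lipschitz.

The proof reveals the data matrix one direction at a time, in the manner of Bolthausen (2014) and Lu (2021). Gaussian comparison after such conditioning appears in Celentano (2024). The new observation is that equality in Gordon's bound passes to the unrevealed part of the matrix. The revealed variance then follows the extinction recursion of a branching process. If extinction is certain, the revealed directions assemble into a solution. If not, the residual problem violates a lifted form of Gordon's inequality.

Section 2 sets up the problem and the tools. Section 3 states the general theorem and its two applications. Sections 4 and 5 treat explicit distributions, and Section 6 concludes. The longer proofs are in Appendix A.

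## 2 Preliminaries

For $u,v\in\mathbb R^k$, we write $|v|$ for the Euclidean norm, $\langle u,v\rangle=u^\top v/k$, and $\|v\|=|v|/\sqrt k$. For a random variable, $\|\cdot\|$ is the $L^2$ norm. The standard normal law is $\gamma$, with density $\varphi$ and distribution function $\Phi$. The quadratic Wasserstein distance is denoted $\operatorname{dist}$. Convergence of laws refers to this distance unless it is called weak. "W.h.p." means with probability tending to one as $d\to\infty$.

### 2.1 Storage with a Prescribed Weight Distribution

Let $X\in\mathbb R^{n\times d}$ have iid standard normal entries, with $n/d\to\alpha\in(0,\infty)$, and put $A=X/\sqrt d$. The rows of $X$ are the patterns multiplied by their labels.

Coordinate $j$ carries a *tag* $\theta_j$, such as a cell type. The tags are iid copies of a square-integrable random vector $\Theta$, independent of $X$. A constant $\Theta$ means a single population. Let $\mu_w$ be the empirical law of the pairs $(\theta_j,w_j)$.

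Fix a margin $\kappa\in\mathbb R$ and a target $\mu=\operatorname{Law}(\Theta,W)$ with $\|W\|=1$. A load $\alpha$ is *feasible* if, for $n=\lfloor\alpha d\rfloor$ and every $\varepsilon>0$, w.h.p. there is a $w$ with
$$\operatorname{dist}(\mu_w,\mu)\le\varepsilon,\qquad \min_i\,(Aw)_i\ge\kappa\|w\|.\tag{1}$$
The capacity $\alpha_c$ is the supremum of the feasible loads.

Conditional quantiles give an almost everywhere unique function $T(\theta,g)$, nondecreasing in $g$, such that $(\Theta,T(\Theta,G))\sim\mu$ when $G\sim\gamma$ is independent of $\Theta$. We call $T$ the *monotone representation* of $W$. The prediction of Zhong et al. (2022, Eqs. 3 and 10) is that $\alpha_c$ equals
$$\alpha_{\rm RS}=\frac{a^2}{B(\kappa)},\qquad a=\mathbb E[G\,T(\Theta,G)],\qquad B(\kappa)=\mathbb E(\kappa-G)_+^2 .\tag{2}$$
Our criterion involves
$$J(\kappa)=\frac{B(\kappa)}{\Phi(\kappa)}=1+\kappa^2+\frac{\kappa\varphi(\kappa)}{\Phi(\kappa)}.$$
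This equals $\mathbb EV^2$, where $V$ has density proportional to $e^{\kappa v-v^2/2}$ on $v>0$. Hence $J'=\operatorname{Cov}(V^2,V)>0$. Also $J(0)=1$.

We use the classical Hoeffding–Fréchet rearrangement inequality, applied conditionally on the tag.

**Lemma 1.** *Let $V,\tilde V$ be square integrable and jointly distributed with $\Theta$, with monotone representations $T,\tilde T$. Then $\mathbb E[V\tilde V]\le\mathbb E[T\tilde T]$, or equivalently $\|V-\tilde V\|\ge\|T-\tilde T\|$. If equality holds and $\tilde V\sim\gamma$ is independent of $\Theta$, then $V=T(\Theta,\tilde V)$ almost surely.*

### 2.2 Profiles

We also allow row tags $y_i$. They are iid copies of a square-integrable random vector $Y$, independent of $X$ and of the column tags. The profile of $w$ is $P_w=(\mu_w,\nu_w)$, where $\nu_w$ is the empirical law of $(y_i,(Aw)_i)$.

A *profile* is a pair $P=(\operatorname{Law}(\Theta,W),\operatorname{Law}(Y,Z))$ with $W,Z\in L^2$. The distance between two pairs is the sum of the distances between their components.

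- $P$ is *attainable* if $\limsup_d\Pr(\exists w:\operatorname{dist}(P_w,P)\le\varepsilon)>0$ for every $\varepsilon>0$.
- $P$ is *efficiently attainable* if, for every $\varepsilon>0$, a randomized procedure finds such a $w$ w.h.p. The procedure may use $O(1)$ products of $X$ or $X^\top$ with a vector, and $O(d)$ further arithmetic operations and evaluations of fixed functions.

Let $T(\theta,g)$ and $S(y,h)$ be the monotone representations of $W$ and $Z$, with Gaussian arguments $G$ and $H$. Define
$$\rho=\|T\|,\qquad a=\mathbb E[GT]\ge0,\qquad U(y,h)=S(y,h)-\rho h,\qquad b=\|U\|.$$
The *Gordon region* $\mathcal G$ consists of the profiles with $\sqrt\alpha\,b\le a$. A *boundary profile* has $\sqrt\alpha\,b=a$. This region refines the Wasserstein ball of Montanari and Zhou (2022) by keeping track of the weights.

Expand a nonzero $f\in L^2$ in orthonormal Hermite polynomials as $f(\theta,g)=\sum_j\hat f_j(\theta)\mathrm{He}_j(g)$, and set
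$$\xi_f(t)=\sum_{j\ge0}\frac{\|\hat f_j\|^2}{\|f\|^2}\,t^j,\qquad R(f)=\xi_f'(1)\in[0,\infty],\qquad I(f)=\int_0^1\xi_f(t)\,dt .$$
Thus $\xi_f$ is a probability generating function. Two facts are standard. First, $R(f)=\|\partial_gf\|^2/\|f\|^2$ if $f$ has a version that is locally absolutely continuous in $g$, and $R(f)=\infty$ otherwise. Second, if $G=\sqrt t\,G_1+\sqrt{1-t}\,G_2$ with $G_1,G_2\sim\gamma$ and $\Theta,G_1,G_2$ independent, then
$$\big\|\mathbb E[f(\Theta,G)\mid\Theta,G_1]\big\|^2=\|f\|^2\,\xi_f(t).\tag{3}$$
With the conventions $R(0)=0$ and $0\cdot\infty=0$, the *replicon* of a profile is
$$\Lambda(P)=R(T)\,R(U).$$

### 2.3 The Gaussian Min-Max Theorem

We need Gordon's inequality in the following form, which assumes no convexity. The case $x=0$ is the usual comparison of a primary and an auxiliary problem. The case $x>0$ is a version of Stojnic's lifting.

**Theorem 2 (Gordon).** *Let $\mathcal C\subset\mathbb R^d\times\mathbb R^n$ be closed, let $x\ge0$, and let $g\in\mathbb R^d$ and $h\in\mathbb R^n$ be independent standard Gaussian vectors. Then*
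$$\Phi(-x\sqrt d)\,\Pr\big(\exists(w,z)\in\mathcal C:\ Aw=z\big)$$
*is at most the probability that some $(w,z)\in\mathcal C$ satisfies*
$$\sqrt{n/d}\;\big\|z-\|w\|h\big\|+x\|w\|\le\langle g,w\rangle.\tag{4}$$

### 2.4 Two Explicit Models

- **Model 1 (lognormal populations).** The tag takes finitely many values $l$, with probabilities $\pi_l$. In population $l$ the weights have a fixed sign, and $\log|W|$ is normal with variance $\sigma_l^2>0$. The shares $v_l=\pi_l\,\mathbb E[W^2\mid\Theta=l]$ sum to one. Two populations give the excitatory–inhibitory model of Zhong et al.
- **Model 2 (centered weights).** There is one population, $\mathbb EW=0$, and $W$ is not Gaussian. Symmetric bimodal, uniform and binary weights are examples.

### 2.5 Some Useful Lemmas

Theorem 2 and the following lemmas are derived in Appendix A.

**Lemma 3.**

*(i) If a compact set $\mathcal K$ of profiles contains no attainable profile, then for some $\delta>0$, w.h.p. no $w$ has $\operatorname{dist}(P_w,\mathcal K)\le\delta$.*

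*(ii) Consider a sequence of laws of triples $(V_0,V_1,V_2)$ whose $(V_0,V_1)$-marginals and $(V_0,V_2)$-marginals converge. Then the sequence has a convergent subsequence.*

**Lemma 4.** *For all $M,\varepsilon>0$, w.h.p. every $w$ with $\|w\|\le M$ has $\operatorname{dist}(P_w,\mathcal G)\le\varepsilon$.*

Write $D(\tilde G\mid\Theta)$ for the relative entropy of $\operatorname{Law}(\Theta,\tilde G)$ with respect to $\operatorname{Law}(\Theta)\otimes\gamma$.

**Lemma 5.** *Let $P$ be attainable and let $x\ge0$. There are random variables $\tilde G$ and $\tilde H$, coupled to $(\Theta,W)$ and $(Y,Z)$ respectively, such that*
$$D(\tilde G\mid\Theta)+\alpha D(\tilde H\mid Y)\le\frac{x^2}2,\qquad \sqrt\alpha\,\|Z-\rho\tilde H\|+x\rho\le\mathbb E[\tilde GW].$$
*In particular, $P\in\mathcal G$.*

**Lemma 6.** *Fix a nonzero $f\in L^2$. If $\tau(\theta,g)$ is nondecreasing in $g$ and $D(\tau(\Theta,G)\mid\Theta)\le\delta^2/2$, then, uniformly in $\tau$ as $\delta\to0$,*
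$$\mathbb E[(\tau-G)f]\le\delta\,\|f\|\sqrt{I(f)}+o(\delta).$$

The last lemma turns approximate margins into exact ones. El Alaoui and Sellke (2022) use a rounding step of this kind.

**Lemma 7.** *For every $\eta>0$ there is $\delta_0>0$ such that the following holds w.h.p. Whenever $t\in\mathbb R$ and $\|(t+\eta-Aw)_+\|\le\delta\le\delta_0$, there is a $v$ with $\|v\|\le2\delta\sqrt{n/d}$ and $A(w+v)\ge t$ entrywise.*

## 3 Main Results

The first theorem concerns an arbitrary boundary profile. The other two follow from it.

**Theorem 8.** *Let $P$ be a boundary profile.*

*(a) If $\Lambda(P)\le1$, then $P$ is efficiently attainable.*

*(b) If $\Lambda(P)>1$, then there is $\varepsilon>0$ such that w.h.p. no $w$ has $\operatorname{dist}(P_w,P)\le\varepsilon$.*

*Proof.* Given in Appendix A. ∎

In particular, there is no gap between existence and efficient computation on the boundary of $\mathcal G$. For absolutely continuous maps and $a>0$, the boundary relation gives
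$$\Lambda=\alpha\,\frac{\mathbb E(\partial_gT)^2}{(\mathbb E\,\partial_gT)^2}\;\mathbb E\Big(\frac{\partial_hS}{\rho}-1\Big)^2,$$
which is the usual replicon expression. A jump in either map makes its quotient $R$ infinite, so no separate continuity hypothesis is needed.

**Theorem 9.** *Let $\kappa\in\mathbb R$, and let $\mu$ be any target with $\|W\|=1$ and $a>0$. Then $\alpha_c\le\alpha_{\rm RS}$, and*
$$\alpha_c=\alpha_{\rm RS}\quad\Longleftrightarrow\quad R(T)\le J(\kappa).$$
*More precisely:*

*(a) For $\alpha>\alpha_{\rm RS}$ and small $\varepsilon$, w.h.p. (1) has no solution.*

*(b) If $R(T)\le J(\kappa)$, then for all $\alpha<\alpha_{\rm RS}$ and $\varepsilon>0$, the procedure of Theorem 8 followed by one convex quadratic program finds a solution of (1) w.h.p.*

*(c) If $R(T)>J(\kappa)$, there are $\alpha<\alpha_{\rm RS}$ and $\varepsilon>0$ for which w.h.p. (1) has no solution.*

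*Proof.* Given in Appendix A. ∎

The second application is to non-convex risk minimization. Let $L$ be a real function of pairs of laws that is uniformly continuous on bounded sets. Let $\mathcal S$ be a nonempty, closed, bounded set of laws of $(\Theta,W)$. Writing $\mu$ for the first component of $P$, define the primary and auxiliary values
$$L_d(\varepsilon)=\inf\{L(P_w):\operatorname{dist}(\mu_w,\mathcal S)\le\varepsilon\},\qquad L_*=\inf\{L(P):P\in\mathcal G,\ \mu\in\mathcal S\}.$$
For example, a Gaussian mixture with means $\pm\theta/\sqrt d$, Lipschitz loss $\ell$ and Lipschitz penalty $\psi$ gives $L=\mathbb E\,\ell(Y,\,Y\,\mathbb E[\Theta W]+Z)+\mathbb E\,\psi(W)$.

Call the auxiliary problem *well posed* if every sequence $P_k\in\mathcal G$ with $\operatorname{dist}(\mu_k,\mathcal S)\to0$ and $\limsup L(P_k)\le L_*$ has a subsequence converging to a boundary profile. This says that no mass escapes to infinity and that Gordon's constraint is active.

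**Theorem 10.** *Suppose that the auxiliary problem is well posed.*

*(a) If one of its minimizers has $\Lambda\le1$, then for every $\delta>0$ and all small $\varepsilon>0$, w.h.p. $|L_d(\varepsilon)-L_*|\le\delta$.*

*(b) Otherwise there is $\varepsilon>0$ such that w.h.p. $L_d(\varepsilon)\ge L_*+\varepsilon$.*

*Well-posedness is automatic if $\mathcal S$ is compact and convex, $L=\mathbb E\ell(Y,Z)+\mathbb E\psi(\Theta,W)$ with $\ell,\psi$ Lipschitz, and dropping the constraint $P\in\mathcal G$ strictly lowers $L_*$.*

*Proof.* Given in Appendix A. ∎

Convexity of $\mathcal S$ refers to mixtures of laws. It holds for weights confined to any compact alphabet, and for any prescribed histogram.

## 4 Specific Results

### 4.1 Model 1

**Corollary 11.** *In Model 1,*
$$\alpha_c=\frac1{B(\kappa)}\Big(\sum_l\sqrt{\pi_lv_l}\;\sigma_le^{-\sigma_l^2/2}\Big)^2\quad\Longleftrightarrow\quad\sum_lv_l\sigma_l^2\le J(\kappa).$$
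*For one population at zero margin, $\alpha_c=2\sigma^2e^{-\sigma^2}$ if and only if $\sigma\le1$. The largest zero-margin capacity in Model 1 is exactly $2/e$.*

*Proof.* Here $\partial_gT=\sigma_l|T|$, so $R(T)=\sum_lv_l\sigma_l^2$. Gaussian integration by parts gives $a=\mathbb E\,\partial_gT$, and $\mathbb E[|W|\mid\Theta=l]=\sqrt{v_l/\pi_l}\,e^{-\sigma_l^2/2}$. Theorem 9 gives the equivalence.

At zero margin $B(0)=1/2$. Since $\sigma e^{-\sigma^2/2}\le e^{-1/2}$ and $\sum_l\sqrt{\pi_lv_l}\le1$, we have $\alpha_c\le\alpha_{\rm RS}\le2/e$. The choice $\sigma_l=1$, $v_l=\pi_l$ gives $\alpha_{\rm RS}=2/e$ and satisfies the criterion with equality. ∎

### 4.2 Model 2

**Corollary 12.** *In Model 2, $\alpha_c<\alpha_{\rm RS}$ for every $\kappa\le0$ and every sufficiently small $\kappa>0$. If the support of $W$ is not an interval, then $\alpha_c<\alpha_{\rm RS}$ for every $\kappa$.*

*Proof.* The constant Hermite coefficient of $T$ vanishes, and some coefficient of degree at least two does not. Hence $R(T)>1=J(0)$. A gap in the support is a jump of $T$, and then $R(T)=\infty$. ∎

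At zero margin, the failure of (2) is therefore not confined to nearly binary weights. It occurs for centered laws arbitrarily close to the Gaussian.

## 5 Numerical Values

The table evaluates the closed forms at $\kappa=0$, where the criterion is $R(T)\le1$. No simulation is involved.

| Law of $W$ | $\alpha_{\rm RS}$ | $R(T)$ | $\alpha_c=\alpha_{\rm RS}$? |
|---|---|---|---|
| Standard normal | $2$ | $1$ | yes |
| $\sqrt2\,G_+$ | $1$ | $1$ | yes |
| Lognormal, $\sigma=0.5$ | $0.389$ | $0.25$ | yes |
| Lognormal, $\sigma=1$ | $0.736$ | $1$ | yes |
| Lognormal, $\sigma=1.5$ | $0.474$ | $2.25$ | no |
| Uniform on $[0,\sqrt3]$ | $3/(2\pi)$ | $\sqrt3/(2\pi)$ | yes |
| Uniform on $[-\sqrt3,\sqrt3]$ | $6/\pi$ | $2\sqrt3/\pi$ | no |
| Uniform on $\{\pm1\}$ | $4/\pi$ | $\infty$ | no |

The first two rows and the last agree with the known results for unconstrained, sign-constrained and binary weights. For the law uniform on $[-\sqrt3,\sqrt3]$, the formula is exact precisely when $\kappa\ge J^{-1}(2\sqrt3/\pi)\approx0.12$.

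## 6 Conclusion

One explicit inequality decides whether the replica formula gives the capacity of a perceptron with a prescribed weight distribution. The same condition decides whether Gordon's bound is exact for a well-posed non-convex problem, and exactness always comes with an efficient algorithm.

Two questions are not answered here. When the criterion fails, we prove a strict gap but do not compute the true capacity. We also do not decide which profiles with $\sqrt\alpha\,b<a$ are attainable.

## Appendix A. Technical Proofs

### Proof of Theorem 2

Let $\mathcal C$ be compact, let $\psi(w,z,u)$ be continuous, and let $\zeta\sim\gamma$ be independent of $X$. Gordon's comparison inequality (1985; 1988) states that
$$\Pr\Big(\min_{\mathcal C}\max_{|u|=1}\{u^\top Xw+\zeta|w|+\psi\}\le0\Big)\le\Pr\Big(\min_{\mathcal C}\max_{|u|=1}\{|w|h^\top u-g^\top w+\psi\}\le0\Big).$$
Take $\psi=\sqrt d\,(x|w|-u^\top z)$. The left event occurs if $\zeta\le-x\sqrt d$ and $Aw=z$ for some pair in $\mathcal C$. On the right, maximizing over $u$ and dividing by $d$ gives (4). A closed set is an increasing union of compact sets, which gives the general case. ∎

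Below we apply Theorem 2 conditionally on the tags. We write $P_{w,z}$ for the pair of empirical laws of $(\theta_j,w_j)$ and $(y_i,z_i)$.

### Proof of Lemma 3

(i) Each $P\in\mathcal K$ has a radius $\varepsilon_P$ such that w.h.p. no $P_w$ is within $\varepsilon_P$ of it. Cover $\mathcal K$ by finitely many open balls of radii $\varepsilon_P/2$, and let $\delta$ be the smallest of these radii.

(ii) The laws are tight, and their squared norms are uniformly integrable. Any weakly convergent subsequence therefore converges in $\operatorname{dist}$. ∎

### Proof of Lemma 4

Apply Theorem 2 with $x=0$ to the set of $(w,z)$ with $\|w\|\le M$ and $\operatorname{dist}(P_{w,z},\mathcal G)\ge\varepsilon$. It suffices to show that w.h.p. no such pair satisfies (4).

Fix $\delta>0$. W.h.p. the empirical laws of $(\theta_j,g_j)$ and $(y_i,h_i)$ are within $\delta$ of $\operatorname{Law}(\Theta,G)$ and $\operatorname{Law}(Y,H)$. Realize these distances by couplings with uniformly random indices $j$ and $i$, and put $W=w_j$ and $Z=z_i$.

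Suppose that (4) holds and $\|w\|\le M$. Then $\rho=\|w\|$, and Lemma 1 gives
$$\sqrt{n/d}\,\big(\|Z-\rho H\|-M\delta\big)\le\mathbb E[GW]+M\delta\le a+M\delta .$$
Since $0\le a\le M$, moving $Z$ toward $\rho H$ by $O(\delta)+o(1)$ in $L^2$ makes $\sqrt\alpha\|Z-\rho H\|\le a$. By Lemma 1 the resulting profile is in $\mathcal G$. Its distance from $P_{w,z}$ is $O(\delta)+o(1)$, which is less than $\varepsilon$ for small $\delta$. ∎

### Proof of Lemma 5

Fix $\varepsilon>0$. Let $E$ be the event that some $(w,z)$ with $\operatorname{dist}(P_{w,z},P)\le\varepsilon$ satisfies (4). By attainability and Theorem 2,
$$\limsup_d\,d^{-1}\log\Pr(E)\ge-x^2/2 .$$

We use Sanov's theorem (Dembo and Zeitouni, 1998). The pair of empirical laws of $(\theta_j,g_j)$ and $(y_i,h_i)$ satisfies a large deviation principle in the weak topology, at speed $d$, with the good rate function
$$\mathrm{KL}(\,\cdot\,\|\operatorname{Law}(\Theta)\otimes\gamma)+\alpha\,\mathrm{KL}(\,\cdot\,\|\operatorname{Law}(Y)\otimes\gamma).$$
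Let $\Gamma$ be its compact sublevel set at height $x^2/2$. Outside the open $\varepsilon$-neighborhood of $\Gamma$, in a metric for weak convergence, the infimum of the rate is strictly greater than $x^2/2$. Also choose $M=M(x,\alpha)$ so that $\max(\|g\|,\|h\|)>M$ has probability at most $e^{-(x^2/2+1)d}$ for large $d$.

Consequently, for arbitrarily large $d$, some realization in $E$ has $\|g\|,\|h\|\le M$ and empirical laws within $\varepsilon$ of $\Gamma$. Let $\varepsilon\to0$ and $d\to\infty$ along such realizations. Pass to weak limits of the empirical laws of $(\theta_j,w_j,g_j)$ and $(y_i,z_i,h_i)$, and call them $(\Theta,W,\tilde G)$ and $(Y,Z,\tilde H)$. They have the marginals prescribed by $P$ and satisfy the entropy bound.

Under the empirical laws, $w_j^2$ is uniformly integrable and $g_j$ is bounded in $L^2$. Hence $g_jw_j$ is uniformly integrable, and $\langle g,w\rangle\to\mathbb E[\tilde GW]$. Also $\|w\|\to\rho$. Fatou's lemma applied to the left side of (4) gives the second inequality.

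For $x=0$, the variables $\tilde G$ and $\tilde H$ are standard normal and independent of the tags. Lemma 1 then gives $\sqrt\alpha\,b\le a$. ∎

### Proof of Lemma 6

Talagrand's inequality (1996) states that $\operatorname{dist}(\nu,\gamma)^2\le2\,\mathrm{KL}(\nu\|\gamma)$. Applying it conditionally on $\Theta$, and using optimality of the monotone coupling, gives $\|\tau-G\|\le\delta$.

The quantity
$$N(f)=\|f\|\sqrt{I(f)}=\Big(\sum_j\frac{\|\hat f_j\|^2}{j+1}\Big)^{1/2}$$
is a norm bounded by $\|f\|$. Replacing $f$ by $\tilde f$ therefore changes both $\mathbb E[(\tau-G)f]$ and $\delta N(f)$ by at most $\delta\|f-\tilde f\|$. By density, we may assume that $f$ is smooth in $g$ with $|f|,|\partial_gf|\le C$.

Let $\Psi(\theta,\cdot)$ be the antiderivative of $f(\theta,\cdot)$ with zero Gaussian mean. Then $|\Psi|\le C(1+|g|)$. Since $\mathrm{He}_{j+1}'=\sqrt{j+1}\,\mathrm{He}_j$, we have $\|\Psi\|=N(f)$. Taylor's formula gives
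$$\mathbb E[(\tau-G)f]\le\mathbb E\Psi(\Theta,\tau)+C\delta^2/2 .$$
For small $\lambda>0$, the variational inequality for relative entropy gives
$$\lambda\,\mathbb E\Psi(\Theta,\tau)\le\frac{\delta^2}2+\log\mathbb Ee^{\lambda\Psi(\Theta,G)}=\frac{\delta^2}2+\frac{\lambda^2N(f)^2}2+O(\lambda^3).$$
Take $\lambda=\delta/N(f)$. ∎

### Proof of Lemma 7

Let $\mathcal U=\{u\in\mathbb R^n:|u|=1,\ \sum_i|u_i|\le\sigma\sqrt n\}$. Truncating the entries of $h$ at level $M$ shows that
$$\mathbb E\max_{\mathcal U}h^\top u\le\sqrt n\,\big(M\sigma+\|(|G|-M)_+\|\big).$$
Choose $M$ large and then $\sigma$ small, so that this is at most $\sqrt d/4$. Gordon's escape theorem (1988) states that
$$\min_{\mathcal U}|X^\top u|\ge\sqrt{d-1}-\mathbb E\max_{\mathcal U}h^\top u-s$$
with probability at least $1-e^{-s^2/2}$. Hence w.h.p. $|A^\top u|\ge1/2$ on $\mathcal U$.

Put $\delta_0=\eta\sigma$ and $e=t\mathbf 1-Aw$. For a unit vector $u\ge0$, the hypothesis gives
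$$u^\top e\le\delta\sqrt n-\eta\sum_iu_i .$$
The right side is negative if $u\notin\mathcal U$, and at most $2\delta\sqrt n\,|A^\top u|$ if $u\in\mathcal U$. Thus $u^\top e\le2\delta\sqrt n\,|A^\top u|$ for all $u\ge0$. By separation, $e$ lies in the closed convex set $\{Av-z:|v|\le2\delta\sqrt n,\ z\ge0\}$. This is the claim. ∎

### Proof of Theorem 8

If $a=0$, then $b=0$, and the monotone function $T$ does not depend on $g$. The vector $w_j=T(\theta_j)$ is independent of $X$ and attains $P$, and $\Lambda=0$. From now on, assume $a>0$.

#### Step 1: A necessary condition

**Lemma 13.** *An attainable boundary profile with $a>0$ satisfies $I(T)+I(U)\ge1$.*

*Proof.* Take $\tilde G$ and $\tilde H$ from Lemma 5, with monotone representations $\tau$ and $\chi$. Write their relative entropies as $\delta_1^2/2$ and $\delta_2^2/2$, so that $\delta_1^2+\alpha\delta_2^2\le x^2$. Lemma 1 and the Cauchy–Schwarz inequality give
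$$\mathbb E[\tilde GW]\le a+\mathbb E[(\tau-G)T],$$
$$\|Z-\rho\tilde H\|\ge\|U-\rho(\chi-H)\|\ge b-\frac\rho b\,\mathbb E[(\chi-H)U].$$
Insert these bounds in Lemma 5, cancel $\sqrt\alpha\,b=a$, and apply Lemma 6. As $x\to0$,
$$x\rho\le\rho\Big(\delta_1\sqrt{I(T)}+\sqrt\alpha\,\delta_2\sqrt{I(U)}\Big)+o(x)\le x\rho\sqrt{I(T)+I(U)}+o(x).$$
Divide by $x\rho$ and let $x\to0$. ∎

#### Step 2: Revealing one direction

We define two operations. Each transforms both the data and the profile. New objects carry a superscript $+$.

*Row step.* Let $m(\theta)=\mathbb E\,T(\theta,G)$, $c=\|m\|$, and $\mathbf m=(m(\theta_j))_j$. Draw a fresh standard Gaussian $\zeta\in\mathbb R^n$. If $\mathbf m\ne0$, put
$$e=\mathbf m/|\mathbf m|,\qquad h=Xe,\qquad X^+=X+(\zeta-h)e^\top .$$
Otherwise put $e=0$, $h=\zeta$ and $X^+=X$. The new row tags are $(y_i,h_i)$. The new profile $P^+$ is given by
$$T^+=T-m,\qquad\rho^+=\sqrt{\rho^2-c^2},\qquad U^+(y,h_1,h^+)=U\Big(y,\frac{ch_1+\rho^+h^+}{\rho}\Big).$$
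The function $S^+=\rho^+h^++U^+=S-ch_1$ is nondecreasing in $h^+$. Also $a^+=a$ and $b^+=b$.

*Column step.* Let $r(y)=\mathbb E\,U(y,H)=\mathbb E[Z\mid Y=y]$, $s=\|r\|/b$, and $\mathbf r=(r(y_i))_i$. Draw a fresh standard Gaussian $\eta\in\mathbb R^d$. If $\mathbf r\neq0$, put
$$f=\mathbf r/|\mathbf r|,\qquad g=X^\top f,\qquad X^+=X+f(\eta-g)^\top .$$
Otherwise put $g=\eta$ and $X^+=X$. The new column tags are $(\theta_j,g_j)$. The new profile is given by
$$T^+(\theta,g_1,g^+)=T\big(\theta,\,sg_1+\sqrt{1-s^2}\,g^+\big),\qquad U^+=U-r .$$
Here $\rho^+=\rho$, $a^+=\sqrt{1-s^2}\,a$ and $b^+=\sqrt{1-s^2}\,b$.

In both steps, $P^+$ is again a boundary profile. The directions $e$ and $f$ depend only on the old tags. Given those tags, the revealed vector and $X^+$ are therefore independent and standard Gaussian. So the new data again follow the model of Section 2.2.

#### Step 3: Attainability is inherited

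**Lemma 14.** *If $P$ is an attainable boundary profile with $a>0$, then so is $P^+$, for a row step and for a column step with $s<1$.*

*Proof.* Consider the iid tuples $(\theta_j,m(\theta_j))$ and $(y_i,h_i)$ for a row step, or $(\theta_j,g_j,\eta_j)$ and $(y_i,r(y_i))$ for a column step. Call a realization *typical* if their empirical laws are within $\varepsilon_d$ of their true laws. Let $\varepsilon_d\to0$ slowly enough that this holds w.h.p.

For each step we give a map $w\mapsto w^+$ and a compact set $\mathcal K$ of profiles with two properties.

1. Along any sequence of typical realizations with $d\to\infty$ and $P_w\to P$, the profiles of $w^+$ for the new data have a subsequence converging to an element of $\mathcal K$.
2. $\mathcal K\cap\mathcal G\subset\{P^+\}$.

These properties suffice. Arguing by contradiction, the first gives for each $\delta>0$ an $\varepsilon>0$ such that, for large $d$ and typical realizations, $\operatorname{dist}(P_w,P)\le\varepsilon$ puts the new profile within $\delta$ of $\mathcal K$. By Lemma 3(i), $\mathcal K$ contains an attainable profile. That profile lies in $\mathcal G$ by Lemma 5, so it is $P^+$.

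By Lemma 3(ii), when checking the first property we may assume that the joint empirical laws of the above tuples with $w_j$, and with $(Aw)_i$, converge. The same lemma gives compactness of the sets $\mathcal K$ below.

*Row step.* Put $w^+=w-ee^\top w$. We have $\langle\mathbf m,w\rangle\to\mathbb E[mW]=c^2$ and $A^+w^+=Aw^+$. Hence, with errors measured in $\|\cdot\|$,
$$w^+=w-\mathbf m+o(1),\qquad A^+w^+=Aw-ch+o(1).$$
This also holds when $c=0$. Let $\mathcal K$ consist of the pairs
$$\big(\operatorname{Law}(\Theta,W-m),\ \operatorname{Law}(Y,H_1,Z-cH_1)\big),$$
where $(\Theta,W)$ and $(Y,Z)$ have the laws given by $P$, and $H_1\sim\gamma$ is independent of $Y$ but otherwise coupled arbitrarily to $Z$. The first property holds.

Suppose that such a pair is in $\mathcal G$. Then there is $H^+\sim\gamma$, independent of $(Y,H_1)$, with
$$\|Z-cH_1-\rho^+H^+\|\le a/\sqrt\alpha=b .$$
The variable $H=(cH_1+\rho^+H^+)/\rho$ is standard normal and independent of $Y$. The equality case of Lemma 1 forces $Z=S(Y,H)$. So the pair is $P^+$.

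*Column step.* Put $w^+=w$, and first suppose that $s>0$. The identity $f^\top Xw=g^\top w$ gives
$$\sqrt{d/n}\,\langle g,w\rangle=\frac{\langle\mathbf r,Aw\rangle}{\|\mathbf r\|}\longrightarrow\frac{\mathbb E[rZ]}{\|r\|}=\|r\|=sb .$$
Hence $\langle g,w\rangle\to sa$, and
$$A^+w=Aw-\mathbf r+\beta\mathbf r+o(1),\qquad\beta=\sqrt{d/n}\,\langle\eta,w\rangle/\|\mathbf r\| .$$
Eventually $|\beta|\le C$, for a constant $C$ that depends only on $P$ and $\alpha$. Let $\mathcal K$ consist of the pairs
$$\big(\operatorname{Law}(\Theta,G_1,W),\ \operatorname{Law}(Y,Z-r+\beta r)\big),\qquad|\beta|\le C,$$
where $(\Theta,W)$ and $(Y,Z)$ have the laws given by $P$, the variable $G_1\sim\gamma$ is independent of $\Theta$, and $s\,\mathbb E[G_1W]=s^2a$. The first property holds. It also holds when $s=0$, since then $r=0$ and $A^+=A$.

The second component of such a pair has monotone representation $S-r+\beta r$. If the pair is in $\mathcal G$, there is therefore $G^+\sim\gamma$, independent of $(\Theta,G_1)$, with
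$$\mathbb E[G^+W]\ge\sqrt\alpha\,\|U-r+\beta r\|=\sqrt{(1-s^2)a^2+\alpha\|\beta r\|^2}.$$
The variable $G=sG_1+\sqrt{1-s^2}\,G^+$ is standard normal and independent of $\Theta$. It satisfies $\mathbb E[GW]\ge a$, with strict inequality if $\beta r\ne0$. Lemma 1 forces $\beta r=0$ and $W=T(\Theta,G)$. So the pair is $P^+$. ∎

#### Step 4: Iteration

Put $P_0=P$. Obtain $P_k$ from $P_{k-1}$ by a row step, with quantities $m_k,c_k$, followed by a column step, with quantities $r_k,s_k$. After $k$ rounds the matrix is $A_k$. The tags are distributed as
$$\Theta_k=(\Theta,G_1,\dots,G_k),\qquad Y_k=(Y,H_1,\dots,H_k).$$

Any finite number of rounds can be realized on one probability space. To do so, link the Gaussian arguments of successive profiles by
$$G^{(k-1)}=s_kG_k+\sqrt{1-s_k^2}\,G^{(k)},\qquad\rho_{k-1}H^{(k-1)}=c_kH_k+\rho_kH^{(k)},$$
with $G^{(0)}=G$ and $H^{(0)}=H$. As random variables, for $k\ge1$,
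$$T_k=T_{k-1}-m_k=T-\mathbb E[T\mid\Theta_{k-1}],\qquad U_k=U_{k-1}-r_k=U-\mathbb E[U\mid Y_k].\tag{5}$$

Let $q_k=1-\rho_k^2/\rho^2$ and $p_k=1-b_k^2/b^2=1-\prod_{l\le k}(1-s_l^2)$. Then $G$ is $\sqrt{1-p_k}\,G^{(k)}$ plus a linear combination of $G_1,\dots,G_k$. Likewise, $H$ is $\sqrt{1-q_k}\,H^{(k)}$ plus a linear combination of $H_1,\dots,H_k$. Equations (3) and (5) give
$$p_0=0,\qquad q_k=\xi_T(p_{k-1}),\qquad p_k=\xi_U(q_k).\tag{6}$$

Since $a>0$, we have $\xi_T<1$ on $[0,1)$. If $R(U)=0$, then $p_1=1$, and we stop after one round. Otherwise $p_k,q_k,s_k<1$ for all $k$, and (3) and (5) also give
$$\xi_{T_k}(t)=\frac{\xi_T(p_k+(1-p_k)t)-q_k}{1-q_k},\qquad\xi_{U_k}(t)=\frac{\xi_U(q_k+(1-q_k)t)-p_k}{1-p_k}.\tag{7}$$

The function $F=\xi_U\circ\xi_T$ is a probability generating function with mean $\Lambda$. By (6), $p_k$ increases to its smallest fixed point $p_*$. The extinction criterion for branching processes states that $p_*<1$ if $\Lambda>1$, and that $p_*=1$ if $\Lambda\le1$ and $F(0)>0$.

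#### Step 5: Proof of (b)

Suppose that $\Lambda>1$ and that $P$ is attainable. By Lemma 14, every $P_k$ is attainable. Lemma 13 then gives $I(T_k)+I(U_k)\ge1$ for all $k$.

Put $q_*=\xi_T(p_*)<1$, so that $p_*=\xi_U(q_*)$. The functions in (7) converge boundedly to
$$\frac{\xi_T(p_*+(1-p_*)t)-q_*}{1-q_*}\qquad\text{and}\qquad\frac{\xi_U(q_*+(1-q_*)t)-p_*}{1-p_*}.$$
Both limits are convex, vanish at $t=0$, and equal one at $t=1$. Each therefore has integral at most $1/2$.

Since $\Lambda>1$, at least one of $\xi_T$ and $\xi_U$ has a positive coefficient of degree two or more. The corresponding limit is strictly convex, so its integral is less than $1/2$. Thus $\lim_k\big(I(T_k)+I(U_k)\big)<1$, a contradiction.

#### Step 6: Proof of (a)

First suppose that $F(0)>0$, so that $p_*=1$. Perform $K$ rounds, with $K=1$ if $R(U)=0$, and then one further row step. Output
$$w=\sum_{l=1}^{K+1}\mathbf m_l .$$
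Each matrix used is $X$ plus a matrix of bounded rank, so the procedure has the required cost.

Let $h_l$ and $g_l$ denote the vectors revealed in round $l$. Write $u\approx v$ if $\|u-v\|\to0$ in probability. For $0\le k\le K$, set
$$w^{(k)}=\sum_{l=k+1}^{K+1}\mathbf m_l,\qquad z^{(k)}=\sum_{l=k+1}^{K+1}c_lh_l+\sum_{l=k+1}^K\mathbf r_l .$$
By (5), the entries of $w^{(k)}$ are the values of $\mathbb E[T_k\mid\Theta_K]$ at the final column tags. The final tags are iid, so the law of large numbers applies to all the inner products below.

We show by downward induction that $A_kw^{(k)}\approx z^{(k)}$. For $k=K$, this follows from $A_K\mathbf m_{K+1}=\|\mathbf m_{K+1}\|h_{K+1}$.

Assume the claim for some $k\ge1$. Let $\bar A$ be the matrix between the two steps of round $k$. If $r_k\ne0$, then w.h.p.
$$\bar A=(\mathrm{Id}-ff^\top)A_k+fg_k^\top/\sqrt d,\qquad f=\mathbf r_k/|\mathbf r_k| .$$
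Every term of $z^{(k)}$ has conditional mean zero given $Y_k$, so $\langle\mathbf r_k,z^{(k)}\rangle\to0$. Also,
$$\langle g_k,w^{(k)}\rangle\to\mathbb E[G_kT_k]=s_ka_{k-1}=\sqrt\alpha\,\|r_k\| .$$
Therefore $\bar Aw^{(k)}\approx z^{(k)}+\mathbf r_k$. This is also true when $r_k=0$, since then $\bar A=A_k$.

Next, $A_{k-1}=\bar A+(h_k-\zeta)e^\top/\sqrt d$, where $e$ and $\zeta$ come from the row step of round $k$. Since $\langle\mathbf m_k,w^{(k)}\rangle\to\mathbb E[m_kT_k]=0$, we obtain $A_{k-1}w^{(k)}\approx\bar Aw^{(k)}$. Finally, $A_{k-1}\mathbf m_k\approx c_kh_k$. Adding the last two relations completes the induction.

Taking $k=0$, we see that $P_w$ converges in probability to the profile with
$$W=\mathbb E[T\mid\Theta_K],\qquad Z=\sum_{l\le K+1}c_lH_l+\sum_{l\le K}r_l=S-\rho_{K+1}H^{(K+1)}-U_K .$$
Its distance from $P$ is at most
$$2\rho_{K+1}+b_K=2\rho\sqrt{1-\xi_T(p_K)}+b\sqrt{1-p_K}.$$
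This is zero if $R(U)=0$. Otherwise it tends to zero as $K\to\infty$. So $P$ is efficiently attainable.

It remains to treat $\Lambda\le1$ with $F(0)=0$. In this case $\xi_T(0)=0$, that is, $\mathbb E[T\mid\Theta]=0$. For $\varepsilon>0$, put $\lambda=\rho/\sqrt{\rho^2+\varepsilon^2}$ and replace $(T,U)$ by $(\lambda(T+\varepsilon),\lambda U)$.

This preserves $\rho$ and multiplies both $a$ and $b$ by $\lambda$. The new $S$ is $\lambda S+(1-\lambda)\rho h$, which is nondecreasing. We obtain a boundary profile with replicon $\lambda^2\Lambda\le1$ and with $F(0)>0$. It is efficiently attainable, and it tends to $P$ as $\varepsilon\to0$. Hence $P$ is efficiently attainable. ∎

### Proof of Theorem 9

Take constant row tags, and let $P^\kappa=(\mu,\operatorname{Law}(\max(H,\kappa)))$. For this profile,
$$\rho=1,\qquad U=(\kappa-h)_+,\qquad b^2=B(\kappa),\qquad R(U)=\Phi(\kappa)/B(\kappa).$$
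Thus $P^\kappa$ is a boundary profile exactly when $\alpha=\alpha_{\rm RS}$, and $\Lambda(P^\kappa)=R(T)/J(\kappa)$.

Call $w$ an *$\varepsilon$-solution* if $\operatorname{dist}(\mu_w,\mu)\le\varepsilon$ and $\|(\kappa-Aw)_+\|\le\varepsilon$. Every solution of (1) is a $\max(1,|\kappa|)\varepsilon$-solution. Below, $o_\varepsilon(1)$ denotes a deterministic quantity that tends to zero with $\varepsilon$.

By Lemma 4, w.h.p. the profile of every $\varepsilon$-solution is within $2\varepsilon$ of some $\tilde P\in\mathcal G$. This profile has $\tilde\rho=1+O(\varepsilon)$ and $\|(\kappa-\tilde S)_+\|=O(\varepsilon)$.

It also has $\tilde a\le a+o_\varepsilon(1)$. Indeed, as $\varepsilon\to0$, Lemma 3(ii) gives subsequential limits $(\Theta,G,W)$ of $(\Theta,G,\tilde T)$, and Lemma 1 gives $\mathbb E[GW]\le a$ for each of them.

It follows that $Z=\max(\tilde S,\kappa)$ satisfies $\|Z-H\|\le a/\sqrt\alpha+o_\varepsilon(1)$. For $z\ge\kappa$ and every $h$,
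$$(z-h)^2\ge(\kappa-h)_+^2+(z-\max(h,\kappa))^2.$$
Taking expectations gives
$$B(\kappa)+\|Z-\max(H,\kappa)\|^2\le a^2/\alpha+o_\varepsilon(1).\tag{8}$$

*(a)* If $\alpha>\alpha_{\rm RS}$, then (8) is impossible for small $\varepsilon$.

*(b)* The function $B$ is continuous, strictly increasing and unbounded. So there is $\kappa'>\kappa$ with $\alpha=a^2/B(\kappa')$. Since $R(T)\le J(\kappa)\le J(\kappa')$, Theorem 8(a) applies to $P^{\kappa'}$. For any $\delta>0$, it finds w.h.p. a $w$ with
$$\operatorname{dist}(\mu_w,\mu)\le\delta,\qquad\|(\kappa'-Aw)_+\|\le\delta .$$
Put $t=(\kappa+\kappa')/2$, and let $v$ minimize $|v|^2$ subject to $A(w+v)\ge t$. Lemma 7, with $\eta=\kappa'-t$, gives $\|v\|=O(\delta)$. Hence $\operatorname{dist}(\mu_{w+v},\mu)=O(\delta)$ and $\|w+v\|=1+O(\delta)$. For small $\delta$ we have $t\ge\kappa\|w+v\|$, so $w+v$ solves (1).

*(c)* Let $n_0=\lfloor\alpha_{\rm RS}d\rfloor$. By (8), w.h.p. every $\varepsilon$-solution for $n_0$ rows has $\operatorname{dist}(P_w,P^\kappa)=o_\varepsilon(1)$. Since $\Lambda(P^\kappa)>1$, Theorem 8(b) gives $\varepsilon_0\in(0,1)$ such that w.h.p. there is no $\varepsilon_0$-solution for $n_0$ rows.

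Now take $\alpha<\alpha_{\rm RS}$ and $\varepsilon\le\varepsilon_0$. Condition on the tags and on the first $\lfloor\alpha d\rfloor$ rows, and suppose that they admit a solution $w$ of (1). The remaining entries of $Aw$ are iid $N(0,\|w\|^2)$, with $\|w\|\le2$. By Markov's inequality, with conditional probability at least $1/2$, the $n_0$ rows together satisfy
$$\|(\kappa-Aw)_+\|^2\le\kappa^2\varepsilon^2+C_\kappa(1-\alpha/\alpha_{\rm RS})+o(1).$$
For small $\varepsilon$ and $\alpha$ close to $\alpha_{\rm RS}$, the right side is less than $\varepsilon_0^2$. The probability that (1) is solvable is then at most twice the probability that an $\varepsilon_0$-solution exists for $n_0$ rows. This tends to zero. Feasibility is monotone in the load, so $\alpha_c\le\alpha<\alpha_{\rm RS}$. ∎

### Proof of Theorem 10

Profiles in $\mathcal G$ with bounded $\rho$ form a bounded set, because $\sqrt\alpha\,b\le a\le\rho$. By well-posedness, the set $\mathcal K$ of minimizers is nonempty and compact, and it consists of boundary profiles. Well-posedness also shows that a profile in $\mathcal G$ is close to $\mathcal K$ whenever $\operatorname{dist}(\mu,\mathcal S)$ and $(L-L_*)_+$ are small.

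Lemma 4 and uniform continuity transfer this to the data. For every $\delta>0$ there is $\varepsilon>0$ such that w.h.p., for all $w$,
$$\operatorname{dist}(\mu_w,\mathcal S)\le\varepsilon\ \text{ and }\ L(P_w)\le L_*+\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(P_w,\mathcal K)\le\delta.\tag{9}$$
The lower bound in (a) follows from (9) and uniform continuity. The upper bound follows from Theorem 8(a).

In case (b), Theorem 8(b) shows that $\mathcal K$ contains no attainable profile. Take $\delta$ from Lemma 3(i) and apply (9).

For the last assertion, let $P_k$ be a sequence as in the definition of well-posedness, with monotone couplings $(\Theta,G,W_k)$ and $(Y,H,Z_k)$. By compactness of $\mathcal S$ and Lemma 3(ii), the first triples converge along a subsequence. The second triples have bounded second moments, so they converge weakly along a further subsequence. Lemma 1 and Fatou's lemma give, for the limit profile,
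$$\sqrt\alpha\,b\le\sqrt\alpha\,\|Z-\rho H\|\le\liminf_k\sqrt\alpha\,b_k\le\limsup_k\sqrt\alpha\,b_k\le\mathbb E[GW]\le a.\tag{10}$$
The limit is therefore in $\mathcal G$. Since $\ell$ and $\psi$ are Lipschitz, $L(P_k)$ converges to its value at the limit, so the limit is a minimizer.

Suppose that $\sqrt\alpha\,b<a$. By hypothesis, some profile with first component in $\mathcal S$ has $L<L_*$. Mix a small amount of it into the limit. Mixing the monotone couplings shows that the result is still in $\mathcal G$. Its first component is in $\mathcal S$ by convexity, and its value is below $L_*$ by linearity. This is a contradiction.

Hence equality holds throughout (10), and the limit is a boundary profile. In particular, $\|Z_k-\rho_kH\|\to\|Z-\rho H\|$. Together with weak convergence, this gives convergence in $\operatorname{dist}$. ∎
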